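# A short convergence proof for switching least squares in non-causal systems with known states and modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Zhang, Yu and Fabiani for non-causal systems with random switching modes (NCS-RSM). Its original proof concerns switching least squares computed from the true states and modes, and rests on the Lai–Wei theorem and a martingale strong law. We replace both with one scalar Chernoff bound. We assume independent nondegenerate Gaussian noise, stability in the average sense, and a positive frequency for every mode, all of which hold in the original model. The system matrices then converge almost surely at the stated data-dependent rates, which have order $\sqrt{\log(T)/T}$. The covariance estimates are consistent and lie within $\mathcal O(\log(T)/T)$ of the sample covariances of the noise. Three examples show that the theorem is false under broader readings of its wording: with output data alone, with the faster rate measured from the population covariances, or with unrestricted switching.

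## 1. Introduction

When a signal depends on both its past and its future, it is natural to model it with one state that runs forward in time and another that runs backward. Zhang, Yu and Fabiani [1] let each state switch at random among finitely many linear modes. They proposed an expectation-maximization (EM) algorithm for this model, whose M-step is a family of least-squares fits. Their main result [1, Theorem 1] asserts strong consistency and gives rates for the system matrices and noise covariances.

General least-squares theory must cope with Gram matrices whose eigenvalues grow at very different speeds. That difficulty is absent here, because stability and the noise force every eigenvalue to grow linearly in the sample size. It is therefore enough to bound the correlation between noise and regressor one entry at a time.

### 1.1 Literature review

The closest earlier argument is that of Sayedana, Afshari, Caines and Mahajan [2] for causal Markov jump systems, which [1] adapts. It controls a cross term by Abel summation and a martingale strong law, deduces a lower bound on the Gram matrix, and takes the rate from the theorem of Lai and Wei [3]. The results in [2, 3] also allow heavier-tailed noise than the Gaussian model of [1], and we do not reprove them in that generality.

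A second route gives finite-sample bounds through small-ball or self-normalized inequalities and covering arguments [4, 5, 6]. It is applied to switched systems in [7]. More recent work treats switched nonlinear dynamics [8] and non-causal impulse-response models of time-invariant systems [9].

Our ingredients are classical. The exponential-moment argument is that of Chernoff and Azuma [10], and such bounds are applied to scalar systems in [4, 11]. Treating the Gram matrix and the noise correlation separately is standard; see, e.g., [12]. The expansion of the Gram matrix comes from [2], and the fourth-moment proof of the strong law is Cantelli's. As in [1], the covariance bound comes from the usual identity for least-squares residuals.

### 1.2 Summary of contribution

1. For true states and modes, and under the assumptions of Section 2, we derive all seven bounds of [1, Theorem 1] from one scalar inequality, which we prove in full. As in the proof in [1], the covariance bounds refer to the sample covariances of the noise. No martingale limit theorem, self-normalized inequality or covering argument is used.
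2. The inequality is applied at each horizon separately, so the anticausal trajectory may change with the horizon. It also gives the joint excitation of the two states, which the output matrices require and which is not written out in [1].
3. We show that the theorem, read literally, is false in three respects. In each respect we adopt the reading used by the proof in [1].

### 1.3 Paper organization

Section 2 fixes the model and the statement to be proved. Section 3 presents the estimator, two lemmas and the theorem. Section 4 gives the counterexamples, and Section 5 concludes. Appendix A contains the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_\infty$ is the infinity norm. Dimensions are fixed, so the choice of norm does not affect any rate. We write $(a,b)$ for a stacked column vector, and $X\succcurlyeq Y$ if $X-Y$ is positive semidefinite. The symbols $\mathcal O$ and $o$ refer to $T\to\infty$. For random quantities they hold almost surely (a.s.), with constants that may depend on the sample path.

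## 2. Mathematical formulation

### 2.1 System model description

For $t=1,\dots,T$, the NCS-RSM is

$$
\begin{aligned}
x_c(t)&=A_c(s_c(t))\,x_c(t-1)+v_c(t),\\
x_a(t)&=A_a(s_a(t))\,x_a(t+1)+v_a(t),\\
y(t)&=C_c(s_c(t))\,x_c(t)+C_a(s_a(t))\,x_a(t)+v_m(t),
\end{aligned}\tag{1}
$$

with modes $s_c(t)\in\{1,\dots,m_c\}$ and $s_a(t)\in\{1,\dots,m_a\}$. Set

$$
\mathbb T^c_{j,T}=\{1\le t\le T: s_c(t)=j\},\qquad \mathbb T^a_{l,T}=\{1\le t\le T: s_a(t)=l\}.
$$

**Standing Assumption 1.** Conditionally on the switching sequences, the vectors $v_c(t),v_a(t),v_m(t)$, $t\ge1$, are independent centered Gaussians with positive definite covariances $\Sigma_c(s_c(t)),\Sigma_a(s_a(t)),\Sigma_m$. Under the same conditioning, for each $T$ the boundary pair $(x_c(0),x_a(T+1))$ is independent of the noise at times $1,\dots,T$.

**Standing Assumption 2.** The system is stable in the average sense:

$$
\sum_{t=0}^{T}\|x_c(t)\|^2+\sum_{t=1}^{T+1}\|x_a(t)\|^2=\mathcal O(T)\quad\text{a.s.}
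$$

**Standing Assumption 3.** Every mode has positive lower frequency. That is, a.s., $\liminf_T|\mathbb T^c_{j,T}|/T>0$ and $\liminf_T|\mathbb T^a_{l,T}|/T>0$ for all $j,l$.

**Remark 1.** These conditions hold in the setting of [1].

- The first is the probability model in [1, (3), (4), (8)]. It implies the martingale-difference assumption made there.
- The second is the stability assumption of [1] with the two boundary terms included. These terms make no difference if the boundary states are fixed vectors, or if one trajectory is observed over growing windows. We allow both cases.
- In [1], the switching sequences are independent of each other and i.i.d., with probabilities $\pi^c_j,\pi^a_l$. These are positive once modes that never occur are discarded. By the strong law, every mode and every pair $(j,l)$ then has positive frequency.

### 2.2 Problem statement

Theorem 1 of [1] is worded for the output of the EM algorithm and for any switching sequences. Its proof interprets the statement as follows.

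- **(R1)** The least-squares fits use the true states and modes.
- **(R2)** The $\mathcal O(\log(T)/T)$ bounds compare each covariance estimate with the sample covariance of the realized noise. The appendix of [1] takes that sample covariance as the true covariance.
- **(R3)** The number of visits to each mode grows linearly in $T$. The proof in [1] uses this when it checks the Lai–Wei conditions.

Our goal is to prove every conclusion of the theorem under (R1)–(R3). Section 4 shows that the statement becomes false if any one of the three is dropped.

## 3. The switching least-squares method for identifying NCS-RSM

### 3.1 The M-step

Write

$$
x(t)=(x_c(t),x_a(t)),\qquad \xi(t)=(x_c(t-1),x_a(t+1)),\qquad v(t)=(v_c(t),v_a(t)).
$$

Let $\varphi(t)$ have $m_c+m_a$ blocks, with $x_c(t)$ in block $s_c(t)$, $x_a(t)$ in block $m_c+s_a(t)$, and zeros elsewhere. Each fit in the M-step is a regression $r(t)=\Theta z(t)+e(t)$ over a set of times $\mathbb I$:

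| Fit | $\mathbb I$ | $r(t)$ | $z(t)$ | $e(t)$ | $\Theta$ |
|---|---|---|---|---|---|
| causal | $\mathbb T^c_{j,T}$ | $x_c(t)$ | $x_c(t-1)$ | $v_c(t)$ | $A_c(j)$ |
| anticausal | $\mathbb T^a_{l,T}$ | $x_a(t)$ | $x_a(t+1)$ | $v_a(t)$ | $A_a(l)$ |
| pairwise output | $\mathbb T^c_{j,T}\cap\mathbb T^a_{l,T}$ | $y(t)$ | $x(t)$ | $v_m(t)$ | $[C_c(j)\ \ C_a(l)]$ |
| pooled output | $\{1,\dots,T\}$ | $y(t)$ | $\varphi(t)$ | $v_m(t)$ | $[C_c(1)\cdots C_c(m_c)\ \ C_a(1)\cdots C_a(m_a)]$ |

The pairwise fit is the one displayed in [1, Section 4.2], while the pooled fit maximizes the complete-data likelihood. We cover both. For each row, define

$$
\hat\Theta\in\arg\min_{\Theta'}\sum_{t\in\mathbb I}\|r(t)-\Theta'z(t)\|^2,\qquad \hat e(t)=r(t)-\hat\Theta z(t),
$$

$$
\hat\Sigma=\frac1{|\mathbb I|}\sum_{t\in\mathbb I}\hat e(t)\hat e(t)^\top,\qquad
\bar\Sigma=\frac1{|\mathbb I|}\sum_{t\in\mathbb I}e(t)e(t)^\top .
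$$

The normalization by $|\mathbb I|$ follows the appendix of [1]. This gives the estimates $\hat\Sigma_c(j),\hat\Sigma_a(l),\hat\Sigma_m$ and the noise sample covariances $\bar\Sigma_c(j),\bar\Sigma_a(l),\bar\Sigma_m$. The mode probabilities are estimated by $\hat\pi^c_j=|\mathbb T^c_{j,T}|/T$ and $\hat\pi^a_l=|\mathbb T^a_{l,T}|/T$.

### 3.2 Convergence properties

We condition on the switching sequences and regard them as deterministic. Nothing is lost: the standing assumptions hold for almost every realization, and almost sure conclusions transfer back by Fubini's theorem.

The first lemma is the only concentration estimate we need for dependent variables.

**Lemma 1.** *Let $B(t)$ be deterministic matrices of a fixed compatible size, possibly depending on $T$, and bounded uniformly in $t$ and $T$. Then, a.s.,*

$$
\sum_{t=1}^T v(t)\,\big(B(t)\xi(t)\big)^\top=\mathcal O\big(\sqrt{T\log T}\big),\qquad
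\sum_{t=1}^T v_m(t)\,\big(B(t)x(t)\big)^\top=\mathcal O\big(\sqrt{T\log T}\big).
$$

It implies that the two states are jointly exciting along any prescribed set of times of size proportional to $T$. Let $\gamma>0$ be the smallest eigenvalue among all the $\Sigma_c(j)$ and $\Sigma_a(l)$.

**Lemma 2.** *For any deterministic sets $\mathbb J_T\subseteq\{1,\dots,T\}$, a.s.,*

$$
\sum_{t\in\mathbb J_T}x(t)x(t)^\top\succcurlyeq\big(\gamma|\mathbb J_T|-o(T)\big)I .
$$

To state the rates in the form used in [1], put

$$
W^c_{j,T}=\sum_{t\in\mathbb T^c_{j,T}}x_c(t)x_c(t)^\top,\qquad
W^a_{l,T}=\sum_{t\in\mathbb T^a_{l,T}}x_a(t)x_a(t)^\top,\qquad
\delta(W)=\sqrt{\frac{\log\lambda_{\max}(W)}{\lambda_{\min}(W)}}.
$$

**Theorem 1.** *Let Standing Assumptions 1–3 hold, and compute the estimates from the true states and modes. If a pairwise output fit is used, assume that its pair $(j,l)$ has positive lower frequency. Then, a.s., the fits are unique for all large $T$, and for all $j,l$,*

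$$
\begin{aligned}
\|\hat A_c(j)-A_c(j)\|_\infty+\|\hat C_c(j)-C_c(j)\|_\infty&=\mathcal O\big(\delta(W^c_{j,T})\big),\\
\|\hat A_a(l)-A_a(l)\|_\infty+\|\hat C_a(l)-C_a(l)\|_\infty&=\mathcal O\big(\delta(W^a_{l,T})\big),
\end{aligned}\tag{2}
$$

$$
\|\hat\Sigma_c(j)-\bar\Sigma_c(j)\|_\infty+\|\hat\Sigma_a(l)-\bar\Sigma_a(l)\|_\infty+\|\hat\Sigma_m-\bar\Sigma_m\|_\infty=\mathcal O\Big(\frac{\log T}{T}\Big).\tag{3}
$$

*Both $\delta(W^c_{j,T})$ and $\delta(W^a_{l,T})$ have exact order $\sqrt{\log(T)/T}$. All the estimated system matrices and covariances converge a.s. to their true values.*

*Under the i.i.d. switching of Remark 1, the frequency conditions hold automatically, and $\hat\pi^c_j\to\pi^c_j$ and $\hat\pi^a_l\to\pi^a_l$ a.s. The whole parameter estimate is then strongly consistent.*

The lemmas and the theorem are proved in Appendix A.

**Remark 2.** In [1], the causal bound is printed with $W^a_{l,T}$ in place of $W^c_{j,T}$. The two rates have the same order, so Theorem 1 gives either version.

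## 4. Analytical examples

In all three examples the states and output are scalar, the boundary states are zero, and every mode has $A_c=A_a=0$ and $C_c=C_a=1$. Thus $x_c(t)=v_c(t)$ and $x_a(t)=v_a(t)$, and stability in the average sense follows from the strong law.

### 4.1 Example 1: Output data alone

Take $m_c=m_a=1$ and $(\Sigma_c,\Sigma_a,\Sigma_m)=(\tau,1,2-\tau)$ with $0<\tau<2$. All the assumptions of [1] hold, and the outputs are i.i.d. $\mathcal N(0,3)$ for every $\tau$.

Any estimator computed from the outputs therefore has the same law for every $\tau$, so it can be consistent for $\Sigma_m$ at no more than one value of $\tau$. This includes the EM algorithm, with any initialization that does not use the unknown parameter. Relabeling the modes or changing state coordinates leaves $\Sigma_m$ unchanged and does not help. Hence (R1) cannot be dropped.

### 4.2 Example 2: Population covariances

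Take the same system with $\tau=1$ and known states. By (3) and the central limit theorem,

$$
\sqrt T\,(\hat\Sigma_m-\Sigma_m)=\frac1{\sqrt T}\sum_{t=1}^T\big(v_m(t)^2-1\big)+o(1)
$$

converges in law to $\mathcal N(0,2)$. A bound $\hat\Sigma_m-\Sigma_m=\mathcal O(\log(T)/T)$ would force the limit to be zero. Hence (R2) cannot be dropped.

### 4.3 Example 3: Unrestricted switching

A mode that is never active cannot be estimated consistently. Even infinitely many visits do not suffice for the stated bounds. Take $m_c=2$, $m_a=1$ and unit variances, and let $s_c(t)=2$ exactly at $t=4,9,16,\dots$.

At these times the regressors $v_c(t-1)$ are independent of all the errors $v_c(t)$. With both sums below taken over $\mathbb T^c_{2,T}$, conditioning on the regressors shows that

$$
|\mathbb T^c_{2,T}|\,\big(\bar\Sigma_c(2)-\hat\Sigma_c(2)\big)=\frac{\big(\sum v_c(t)v_c(t-1)\big)^2}{\sum v_c(t-1)^2}
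$$

has the $\chi^2_1$ law for every $T\ge4$. Since $|\mathbb T^c_{2,T}|\le\sqrt T$, the bound (3) would make this variable tend to zero, which is impossible. Hence (R3) cannot be dropped.

## 5. Conclusion

For the Gaussian NCS-RSM with stability in the average sense, positive mode frequencies, and known states and modes, one scalar Chernoff bound gives both the excitation and the convergence rates of switching least squares. The anticausal part requires only that the noise be integrated out in the opposite order. A consistency theorem for EM from outputs alone would need further assumptions, including identifiability, and is not claimed here.

## Appendix A. Technical proofs

*Proof of Lemma 1:* Fix $T\ge2$. Each entry of either sum has the form $\sum_t e_tz_t$, where $e_t$ is a coordinate of $v_c(t)$, $v_a(t)$ or $v_m(t)$. Let $\sigma^2$ bound the variances of all these coordinates.

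List the times forward for $v_c$ and $v_m$, and backward for $v_a$. Then $e_t$ is independent of the collection formed by $z_t$ and all previously listed pairs $(e_\tau,z_\tau)$. Indeed, apart from the boundary pair:

- $\xi(1),\dots,\xi(t)$ depend only on $v_a(1),\dots,v_a(T)$ and $v_c(1),\dots,v_c(t-1)$;
- $\xi(t),\dots,\xi(T)$ depend only on $v_c(1),\dots,v_c(T)$ and $v_a(t+1),\dots,v_a(T)$;
- no state depends on $v_m$.

Since $\mathbb E\exp(be_t)\le\exp(\sigma^2b^2/2)$ for real $b$, integrating out the $e_t$ from the last listed to the first gives

$$
\mathbb E\exp\Big(\lambda\sum_te_tz_t-\frac{\lambda^2\sigma^2}{2}\sum_tz_t^2\Big)\le1\qquad(\lambda\in\mathbb R).
$$

By Markov's inequality, the exponent exceeds $2\log T$ with probability at most $T^{-2}$. Take $\lambda=\pm\sqrt{\log(T)/T}$. By the Borel–Cantelli lemma, a.s. for all large $T$,

$$
\Big|\sum_te_tz_t\Big|\le\Big(2+\frac{\sigma^2}{2T}\sum_tz_t^2\Big)\sqrt{T\log T}.
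$$

The factor in parentheses is bounded, by Standing Assumption 2 and the boundedness of $B(t)$. ∎

*Proof of Lemma 2:* By (1), $x(t)=\mu(t)+v(t)$, where $\mu(t)=D(t)\xi(t)$ and $D(t)=\operatorname{diag}\big(A_c(s_c(t)),A_a(s_a(t))\big)$. Dropping $\mu(t)\mu(t)^\top\succcurlyeq0$ gives

$$
\sum_{t\in\mathbb J_T}x(t)x(t)^\top\succcurlyeq\sum_{t\in\mathbb J_T}v(t)v(t)^\top+\sum_{t\in\mathbb J_T}\big(v(t)\mu(t)^\top+\mu(t)v(t)^\top\big).
$$

The last sum is $o(T)$ by Lemma 1, with $B(t)=D(t)$ on $\mathbb J_T$ and $B(t)=0$ elsewhere.

The first sum on the right has mean $\succcurlyeq\gamma|\mathbb J_T|I$. Each entry $X_T$ of its deviation from the mean is a sum of at most $T$ independent centered variables with uniformly bounded fourth moments, so $\mathbb EX_T^4=\mathcal O(T^2)$. Hence $\mathbb E\sum_T(X_T/T)^4<\infty$, and $X_T=o(T)$ a.s. ∎

*Proof of Theorem 1:* For any row of the table, put $S=\sum_{t\in\mathbb I}e(t)z(t)^\top$ and $V=\sum_{t\in\mathbb I}z(t)z(t)^\top$. We claim that, a.s., for some $c>0$ and all large $T$,

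$$
S=\mathcal O\big(\sqrt{T\log T}\big),\qquad V\succcurlyeq cT\,I. \tag{A.1}
$$

The first relation is Lemma 1, with $B(t)$ the $0$–$1$ matrix that forms $z(t)$ from $\xi(t)$ or $x(t)$ for $t\in\mathbb I$, and $B(t)=0$ otherwise.

For the second relation in the first three rows, apply Lemma 2 to the sets $\mathbb T^c_{j,T}-1$, $\mathbb T^a_{l,T}+1$ and $\mathbb T^c_{j,T}\cap\mathbb T^a_{l,T}$, each intersected with $\{1,\dots,T\}$. This intersection removes at most one time, so each set has size of order $T$. In each case $V$ dominates the corresponding principal block of the sum in Lemma 2.

For the pooled row, write $u=(a_1,\dots,a_{m_c},b_1,\dots,b_{m_a})$ and apply Lemma 2 to every pair $(j,l)$. Uniformly in $u$,

$$
\begin{aligned}
u^\top Vu&=\sum_{j,l}\ \sum_{t\in\mathbb T^c_{j,T}\cap\mathbb T^a_{l,T}}\big((a_j,b_l)^\top x(t)\big)^2\\
&\ge\gamma\sum_j|\mathbb T^c_{j,T}|\,\|a_j\|^2+\gamma\sum_l|\mathbb T^a_{l,T}|\,\|b_l\|^2-o(T)\|u\|^2 .
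\end{aligned}
$$

Standing Assumption 3 completes the proof of (A.1).

Each fit is therefore unique for large $T$. The normal equations give $\hat\Theta-\Theta=SV^{-1}$, and so $\hat e(t)=e(t)-SV^{-1}z(t)$. By (A.1),

$$
\hat\Theta-\Theta=\mathcal O\Big(\sqrt{\frac{\log T}{T}}\Big),\qquad
\hat\Sigma-\bar\Sigma=-\frac{SV^{-1}S^\top}{|\mathbb I|}=\mathcal O\Big(\frac{\log T}{T}\Big).
$$

The second relation is (3).

Next, let $W$ be $W^c_{j,T}$ or $W^a_{l,T}$. Lemma 2 and Standing Assumptions 2–3 give $c'T\le\lambda_{\min}(W)\le\lambda_{\max}(W)\le\operatorname{tr}W=\mathcal O(T)$ for some $c'>0$ and all large $T$. Thus $\delta(W)$ has exact order $\sqrt{\log(T)/T}$, and (2) follows.

Finally, each $\bar\Sigma$ averages the first $|\mathbb I|\to\infty$ terms of an i.i.d. sequence whose mean is the true covariance. The strong law and (3) show that $\hat\Sigma$ converges to that covariance. Under i.i.d. switching, the strong law also gives the frequency conditions and the convergence of $\hat\pi^c_j$ and $\hat\pi^a_l$. ∎
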